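# A RANDOMIZED LARGE-UPDATE INTERIOR-POINT METHOD FOR LINEAR OPTIMIZATION WITH $o(\sqrt n)$ NEWTON SYSTEMS PER UPDATE

Claude

*Autonomous unpublished manuscript*

We present a randomized large-update method for linear optimization problems with $n$ variables and the usual centered starting point. In exact arithmetic it finds an $\varepsilon$-solution after an expected $O\big(\sqrt n\,\exp(-c_0\sqrt{\log n})\log\frac n\varepsilon\big)$ Newton systems, where $c_0>0$ is an absolute constant. Each system has one right-hand side and a positive diagonal scaling chosen by the method. The gain over $\sqrt n$ exceeds every power of $\log n$, but it is purely asymptotic.

## 1. Introduction

The cost of an interior-point method (IPM) for linear optimization (LO) is traditionally measured by the number of Newton systems that it solves. For a problem with $n$ variables, Karmarkar's method [9] needs $O(n)$ systems per digit of accuracy. Renegar [14] lowered this to $O(\sqrt n)$ in 1988. For general problems in which the number of equations is a fixed fraction of $n$, we know of no later reduction of this order. We show that a reduction is possible.

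### 1.1. Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Products, quotients, inequalities and scalar functions of vectors are taken coordinatewise. The all-one vector is $e$, the unit vectors are $e_i$, and logarithms are natural. All constants in $O(\cdot)$ are absolute.

### 1.2. The square-root bound

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

As in [13], we assume that a feasible triple $(x^0,y^0,s^0)$ with $x^0=s^0=e$ is given. This can be arranged by a self-dual embedding [15]. An *$\varepsilon$-solution* is a feasible triple with $x^Ts\le\varepsilon$.

By a *Newton system* we mean a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \tilde s\,\Delta x+\tilde x\,\Delta s=r,\tag{1}$$

with given vectors $\tilde x,\tilde s>0$ and one right-hand side $r$. An iteration of a classical primal-dual method solves one such system, with $(\tilde x,\tilde s)$ equal to the current iterate. The method follows the central path $xs=\mu e$. It is a *large-update* method if it reduces $\mu$ by a constant factor at a time.

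The classical large-update bound is $O(n\log\frac n\varepsilon)$. Peng, Roos and Terlaky [13, Theorem 6.1] improved it to

$$O\Big(\sqrt n\,\log n\,\log\frac n\varepsilon\Big)$$

by means of a polynomial barrier. Many other kernel functions have been studied since; see [2, 18]. Ai and Zhang [1] reached Renegar's bound $O(\sqrt n\log\frac n\varepsilon)$ with large updates in a wide neighborhood.

Lee and Sidford [10] replaced $\sqrt n$ by $\sqrt m$, at the price of logarithmic factors. This gives no gain when $m$ and $n-m$ are both of order $n$. Exponents below $\frac12$ are known for special problems, such as unit-capacity flows [12]. Recently Jiang, Kyng and Zöcklein [8] solved LO in essentially matrix multiplication time. They use $O(\log\frac n\varepsilon)$ long steps, but each step forms an entire projection matrix, which corresponds to $n$ right-hand sides in (1).

### 1.3. Aim of this paper

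We construct a randomized method that halves $\mu$ in every outer iteration and solves an expected

$$O\Big(\sqrt n\,\exp\big(-c_0\sqrt{\log n}\big)\log\frac n\varepsilon\Big)$$

Newton systems. The expectation is over the random choices of the method, and the data are arbitrary. The bound is asymptotically below those of [1, 13, 14] for all $m$. It is also below that of [10] when $\min\{m,n-m\}\ge n\exp(-c_0\sqrt{\log n})$.

Every system is counted, including those with random right-hand sides, and $A$ is used in no other way. Unlike in [13], the scalings $(\tilde x,\tilde s)$ are auxiliary vectors and need not be feasible. The remaining work is $n^{2+o(1)}$ operations per outer iteration. We use exact real arithmetic. Elementary functions, rounding, uniform and Gaussian sampling, and inversion of an increasing scalar function count as single operations.

Several ingredients are borrowed.

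- The fixed-point form of the centering equations in Section 2.2 is that of [8], where its earlier history is described.
- Raising the weights of troublesome coordinates is an idea of Mądry [12], and lazy updating of the scaling goes back to [9].
- Sketches are used to locate large coordinates of Newton steps in [3], and to predict batches of steps for network flows in [6].
- Layered maintenance of approximations appears in [7].
- Rounding to a randomly shifted grid, to make a computation independent of reused random bits, is due to Saks and Zhou [16].

The new parts are the inner steps of Section 2.4, the recursion of Section 5, and their combination.

## 2. Preliminaries

### 2.1. The classical approach

At the start of an outer iteration we shall have a strictly feasible triple in the wide neighborhood

$$xs\ge\mu e,\qquad x^Ts\le4n\mu.\tag{2}$$

Our task is to restore (2) with $\mu/2$ in place of $\mu$. Until Section 6 the triple and $\mu$ are fixed. We use the customary scaling

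$$v=\sqrt{xs/\mu},\qquad d_x=v\Delta x/x,\qquad d_s=v\Delta s/s.$$

Then $v\ge e$ and $\|v\|^2\le4n$. Let $\mathcal L$ be the null space of $A\,\mathrm{diag}(x/v)$. A displacement preserves the equality constraints exactly when $d_x\in\mathcal L$ and $d_s\in\mathcal L^\perp$. Kernel methods prescribe $d_x+d_s$, take a damped step and rescale. We shall assemble a single displacement that performs the whole update.

### 2.2. An alternative approach

Let $R$ be the reflection in $\mathcal L$, that is, the symmetric orthogonal matrix equal to $I$ on $\mathcal L$ and to $-I$ on $\mathcal L^\perp$. The displacements above are the pairs $d_x=Rz+z$, $d_s=Rz-z$ with $z\in\mathbb R^n$. With $u=v+Rz$, a full step gives

$$x_+=\frac{x(u+z)}v,\qquad s_+=\frac{s(u-z)}v,\qquad x_+s_+=\mu(u^2-z^2).\tag{3}$$

Thus the positive pair with $x_+s_+=\mu a^2$ is described by

$$v+Rz=\sqrt{z^2+a^2}.\tag{4}$$

For $\omega\in\mathbb R^n$, let $R_\omega$ be the reflection in $\exp(-\omega)\mathcal L$. The orthogonal complement of this subspace is $\exp(\omega)\mathcal L^\perp$.

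**Lemma 2.1.** *Let $\omega,\omega'\in\mathbb R^n$, $\Theta=\mathrm{diag}(\tanh\omega')$ and $\Gamma=\mathrm{diag}(1/\cosh\omega')$.*

*(i) A product of $R_\omega$ with a vector costs one Newton system.*

*(ii) If $\xi=\zeta\cosh\omega'-\phi\sinh\omega'$ and $\psi=\phi\cosh\omega'-\zeta\sinh\omega'$, then $\phi=R_\omega\zeta$ is equivalent to $\xi=R_{\omega+\omega'}\psi$.*

*(iii) $R_{\omega+\omega'}=\Gamma(R_\omega-\Theta)^{-1}\Gamma-\Theta$.*

*(iv) The norm of $R_{\omega+\omega'}-R_\omega$ is at most $2\|\omega'\|_\infty$. Its rank is at most twice the number of nonzero coordinates of $\omega'$.*

*(v) Suppose that $\omega'$ is supported on a set $\mathcal I$ of at most $\sqrt n$ indices, and that $Re_i$ is known for $i\in\mathcal I$. Then $R_{\omega'}-R$ can be applied to a vector in $O(n^{3/2})$ operations, without a Newton system.*

**Proof:** For (i), take $\tilde x=x\exp(\omega)$, $\tilde s=s\exp(-\omega)$ and $r=\mu v\xi$. The last equation of (1) becomes $\exp(-\omega)d_x+\exp(\omega)d_s=\xi$. The difference of the two summands is $R_\omega\xi$.

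The equation $\phi=R_\omega\zeta$ means that $\phi+\zeta\in\exp(-\omega)\mathcal L$ and $\phi-\zeta\in\exp(\omega)\mathcal L^\perp$. Since $\psi\pm\xi=\exp(\mp\omega')(\phi\pm\zeta)$, we obtain (ii). In that situation $\Gamma\psi=(R_\omega-\Theta)\zeta$ and $\xi=\Gamma\zeta-\Theta\psi$, which gives (iii).

By (iii), the derivative of $R_\omega$ in the direction $\omega'$ is $R_\omega\mathrm{diag}(\omega')R_\omega-\mathrm{diag}(\omega')$. This proves the norm bound in (iv). If one coordinate of $\omega$ changes, the old and new subspaces share a subspace of codimension at most one. This proves the rank bound.

For (v), use (iii) with $\omega=0$. The matrices $\Theta$ and $\Gamma-I$ are supported on $\mathcal I$, and

$$(R-\Theta)^{-1}=R+R_{\cdot\mathcal I}\,(I-\Theta_{\mathcal I\mathcal I}R_{\mathcal I\mathcal I})^{-1}\Theta_{\mathcal I\mathcal I}\,R_{\mathcal I\cdot}.$$

So $R_{\omega'}-R$ involves only the known rows and columns, and a product costs $O(n|\mathcal I|+|\mathcal I|^3)$. □

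### 2.3. Two observations

The following remarks motivate the construction and are not used in the proofs.

#### 2.3.1. First observation

Move $a$ from $v$ to a fixed multiple of $e$ in $T$ equal steps. At each step evaluate the right-hand side of (4) at the previous $z$, as in Peaceman–Rachford splitting [11]. Because $R$ is orthogonal, the squared length of the increment of $z$ grows by only $O(n/T^2)$ per step. It therefore stays $O(n/T)$, so few coordinates move quickly. Only these need an implicit treatment, and only their scaling has to change.

#### 2.3.2. Second observation

Suppose that an equation is markedly nonlinear in only a few coordinates, whose positions are unknown. Then rough estimates of the *entries* of the inverse Jacobian suffice to resolve the nonlinearity. Random right-hand sides provide such estimates. Fresh estimates at every step would cost more than they save, so we must carry them across changes of the scaling.

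### 2.4. A class of new inner steps

Put

$$g=\big\lfloor\exp(10^{-4}\sqrt{\log n})\big\rfloor,\qquad T=\lceil\sqrt n/g\rceil,\qquad\lambda=\frac1{64\log n},\qquad\sigma=n^{-5}.$$

We assume that $n$ exceeds a suitable absolute constant $n_0$. We use freely that $g=n^{o(1)}$ and that $g$ outgrows every power of $\log n$.

A *state* consists of a time $t\in[0,T]$ and five vectors $z,p,k,q,w$. Initially

$$t=0,\qquad z=p=0,\qquad k=e,\qquad q=\tfrac1{16}e,\qquad w=\tfrac9{16}e.$$

Here $p$ is a smoothed velocity and $k$ records its largest past size. The vector $q$ is a tolerated error in (4), and $w$ is a vector of weights. A state determines

$$a=\sqrt w+\Big(1-\frac tT\Big)\Big(v-\tfrac{13}{16}e\Big),\qquad f=\sqrt{z^2+a^2},\qquad h=e-\frac ek,$$

and vectors $\beta,\omega$ defined by

$$z=a\sinh\beta,\qquad f=a\cosh\beta,\qquad\tanh\omega=h\tanh\beta.$$

Initially $\omega=0$ and $v+Rz=f+q$. We shall maintain the last equation up to a negligible error.

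A *step* is a pair $(\alpha,\zeta)$ with $0\le\alpha\le\min\{1,T-t\}$ and $\zeta\in\mathbb R^n$. We mark new values by $+$ and write $\Delta f=f^+-f$, and so on. With

$$\hat k_i(\tau)=\max\big\{k_i,\ \min\{n,|\tau|/\lambda\}\big\},$$

the new state is

$$\begin{aligned}&t^+=t+\alpha,&&z^+=z+\zeta,&&w^+=w+\alpha\lambda^3h,\\&p^+=(1-\alpha)p+\Delta f,\quad&&k_i^+=\hat k_i(p_i^+),\quad&&q_i^+=q_i-\int_{p_i}^{p_i^+}\frac{d\tau}{\hat k_i(\tau)}.\end{aligned}\tag{5}$$

The vectors $k,h,w$ never decrease, and $\frac34\le a_i\le3\sqrt n$. Moreover $|p_i|\le\lambda k_i$ whenever $k_i<n$.

For fixed $\alpha$ define $\phi(\zeta)=\Delta f+\Delta q$. This map acts coordinatewise, and

$$\phi'(\zeta)=h^+\tanh\beta^+=\tanh\omega^+,\qquad|\phi_i'|\le1-\frac1n.\tag{6}$$

Hence $\zeta\mapsto R\phi(\zeta)$ is a contraction, and the *step equation*

$$R\zeta=\phi(\zeta)\tag{7}$$

has a unique solution $\zeta^*(\alpha)$. Every $\zeta$ satisfies

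$$\|\zeta-\zeta^*(\alpha)\|\le n\,\|R\zeta-\phi(\zeta)\|.\tag{8}$$

The *size* of a step is

$$\chi(\alpha,\zeta)=\sum_{i=1}^n\big(D_i+(\Delta a_i)^2+\Delta k_i\big),\qquad D_i=2a_ia_i^+(\cosh\Delta\beta_i-1).$$

To *try* a value $\alpha$, draw a fresh shift $\varrho$ uniformly from $[0,\sigma)$. Obtain $\zeta$ by rounding each coordinate of $\zeta^*(\alpha)$ down to the grid $\varrho+\sigma\mathbb Z$. The trial is *accepted* if $\chi(\alpha,\zeta)\le g^3$.

The *reference run* repeats the following until $t=T$.

1. Try $\bar\alpha=\min\{1,T-t\}$. If the trial is accepted, take this step.
2. Otherwise bisect over the multiples of $\sigma$ in $[0,\bar\alpha]$, counting the step $(0,0)$ as accepted. Stop at an accepted value $\alpha$ for which $\alpha+\sigma$ was rejected, and take the accepted step. We call such a step *shortened*.

Each step needs $O(\log n)$ trials. The reference run is an idealized process whose only randomness lies in the shifts. Section 3 analyzes it, and Sections 4–6 show how to reproduce it cheaply.

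## 3. Bounds for the inner steps

We begin with the effect of rounding and bisection.

**Lemma 3.1.** *Consider a state with $k<ne$. Then $\|\zeta^*(\alpha)\|\le n^{3/2}\alpha$. If the trial of $\alpha$ is accepted, then $\chi(\alpha,\zeta^*(\alpha))\le2g^3$. A shortened step has size at least $g^3-1$, and in particular it has $\alpha\ge\sigma$.*

**Proof:** From (5),

$$\Big|\frac{\partial\phi_i}{\partial\alpha}\Big|=\Big|h_i^+\frac{\partial f_i^+}{\partial\alpha}+\frac{p_i}{k_i^+}\Big|\le\frac{v_i}T+\lambda^3+\lambda.$$

The vector of these bounds has norm at most $\sqrt n$. By (8), $\zeta^*$ is $n^{3/2}$-Lipschitz. Since $\zeta^*(0)=0$, the first claim follows.

Now let $\chi(\alpha,\zeta)\le g^3$. Change $\alpha$ by at most $\sigma$ and each $\zeta_i$ by at most $2n^{3/2}\sigma$. The partial derivatives of $f_i$ and $\beta_i$ with respect to $z_i$ and $a_i$ are bounded by $\frac43$, and $|p_i|\le n$. So $a_i^+,f_i^+,\beta_i^+,p_i^+$ change by $O(n^{3/2}\sigma)$. As $\cosh\Delta\beta_i\le1+g^3$, each summand of $\chi$ changes by $O(g^3n^{5/2}\sigma)$. Thus $\chi$ changes by at most $1$.

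Apply this to the passage from an accepted step to the unrounded step, and to the rejected trial at $\alpha+\sigma$. This gives the other two claims. □

Our main tool is the potential

$$\Phi=\sum_{i=1}^n\Phi_i,\qquad\Phi_i=\frac{p_i^2}{k_i}+\lambda^2(k_i-1),$$

which vanishes initially.

**Lemma 3.2.** *Every step from a state with $k<ne$ satisfies, for each $i$,*

$$\alpha\,\Delta\Phi_i+D_i\le(\Delta a_i)^2+\zeta_i^2-\phi_i(\zeta_i)^2,\tag{9}$$

$$|\Delta(q_i+p_i/k_i)|\le\lambda\log(k_i^+/k_i),\tag{10}$$

$$|\Delta\omega_i|\le h_i|\Delta\beta_i|+\log(k_i^+/k_i).\tag{11}$$

**Proof:** We omit the index. Since $ff^+-zz^+=aa^+\cosh\Delta\beta$,

$$\zeta^2-(\Delta f)^2=D-(\Delta a)^2.\tag{12}$$

Put $F=-\Delta q=\int_p^{p^+}d\tau/\hat k(\tau)$. Because $\hat k\ge1$, we have $2F\Delta p-F^2\ge0$. Using $\Delta f=\alpha p+\Delta p$ and $\alpha\le1$, we get

$$(\Delta f)^2-\phi^2=2\alpha pF+(2F\Delta p-F^2)\ge\alpha(2p^+F-F^2).$$

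Again because $\hat k\ge1$,

$$F^2=2\int_p^{p^+}\frac1{\hat k(\tau)}\int_\tau^{p^+}\frac{d\tau'}{\hat k(\tau')}\,d\tau\le2\int_p^{p^+}\frac{p^+-\tau}{\hat k(\tau)}\,d\tau.$$

Consequently $2p^+F-F^2\ge\int_p^{p^+}2\tau\,d\tau/\hat k(\tau)$.

Wherever $\hat k'(\tau)\ne0$ we have $|\tau|=\lambda\hat k(\tau)$. Hence $\tau^2/\hat k+\lambda^2\hat k$ is a primitive of $2\tau/\hat k$. As $\hat k(p)=k$, the last integral equals $\Delta\Phi$. Together with (12) this proves (9).

Next, $\Delta(q+p/k)$ is the integral of $-\tau\hat k'/\hat k^2$ from $p$ to $p^+$. The integrand has absolute value $\lambda|\hat k'|/\hat k$, and $\hat k$ is monotone between $p$ and $p^+$. This proves (10).

Finally, $\omega=\operatorname{artanh}(h\tanh\beta)$ satisfies $|\partial\omega/\partial\beta|\le h$ and $|\partial\omega/\partial h|\le1/(1-h)$. Changing first $\beta$ and then $h$ gives (11). □

We now sum these inequalities over the run.

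**Lemma 3.3.** *For all values of the shifts, the reference run has the following properties.*

*(i) It has at most $3T$ steps, and $k\le\frac n2e$ throughout.*

*(ii) The sum of $\|\Delta\omega\|_1$ over its steps is at most $g^3T$.*

*(iii) At most $T$ indices ever satisfy $|\tanh\omega_i|>1-g^{-3}$.*

*(iv) At the end, $e^Tw\le n$.*

**Proof:** Consider an initial segment of at most $n$ steps, each starting from a state with $k<ne$. Let $\kappa=\sum_i(k_i-1)$ at its end. Put $\nu=n/T$, so that $\nu\le g\sqrt n\le g^2T$. Unmarked sums run over the steps of the segment and over all coordinates.

We have $h_i\le k_i-1$ and $\alpha\lambda^3h_i/w_i=\Delta w_i/w_i\le2\log(w_i^+/w_i)$. During the run $w_i$ grows by a factor less than $n$. Therefore

$$W:=\sum\frac{\alpha h_i^2}{w_i}\le\frac{2\kappa\log n}{\lambda^3}=\frac\kappa{32\lambda^4}.$$

The two summands of $a_i$ move in opposite directions, so $(\Delta a_i)^2\le\alpha^2\big(v_i^2/T^2+\lambda^6h_i^2/(4w_i)\big)$. It follows that

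$$\sum\frac{(\Delta a_i)^2}\alpha\le4\nu+\frac{\lambda^2\kappa}{128}.$$

By Lemma 3.1 and the rounding rule, each step satisfies

$$\|\zeta\|\le2n^{3/2}\alpha,\qquad\|R\zeta-\phi(\zeta)\|\le2\sqrt n\,\sigma.\tag{13}$$

Since $R$ is orthogonal, $\|\zeta\|^2-\|\phi(\zeta)\|^2\le8n^2\sigma\alpha$. Dividing (9) by $\alpha$ and summing, we obtain

$$\lambda^2\kappa+\sum\frac{D_i}\alpha\le4\nu+\frac{\lambda^2\kappa}{128}+1.$$

Hence

$$\lambda^2\kappa\le5\nu,\qquad\sum\frac{D_i}\alpha\le5\nu,\qquad\sum\frac{(\Delta a_i)^2}\alpha\le5\nu.\tag{14}$$

In particular $k\le\frac n2e$ at the end of the segment. By induction, (14) holds for every initial segment of at most $n$ steps.

The sizes of its steps add up to at most $6\nu/\lambda^2$. By Lemma 3.1, at most $T$ of them are shortened. There are at most $T+1$ other steps. Since $3T<n$, this proves (i), and (14) holds for the whole run.

Next, $D_i\ge w_i(\Delta\beta_i)^2$. From (11) and the Cauchy–Schwarz inequality,

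$$\sum|\Delta\omega_i|\le\sqrt{5\nu W}+\kappa\le2\nu/\lambda^3\le g^3T.$$

This is (ii). An index as in (iii) has $k_i>g^3$, so there are at most $\kappa/(g^3-1)\le T$ of them. Finally, $e^Tw\le\frac9{16}n+\lambda^3T\kappa\le(\frac9{16}+5\lambda)n\le n$. □

**Corollary 3.4.** *Let $z$ be the final vector of the reference run. Then the pair (3) is positive and satisfies (2) with $\mu/2$ in place of $\mu$.*

**Proof:** By (10), $|q_i-\frac1{16}|\le\lambda(1+\log n)\le\frac1{32}$. By (13), the vector $u=v+Rz$ is within $6T\sqrt n\,\sigma\le\frac1{32}$ of $f+q$. Thus $f\le u\le f+\frac18e$. In particular $u>|z|$, so the pair is positive.

At time $T$ we have $f^2-z^2=w$, and therefore

$$\tfrac9{16}e\le w\le u^2-z^2\le w+\tfrac14u.$$

This gives the first condition in (2). Let $\Sigma=x_+^Ts_+/\mu$. Orthogonality of $d_x$ and $d_s$ yields $\Sigma=2v^Tu-\|v\|^2$. Since $e^Tu\le v^Tu$,

$$\Sigma\le n+\tfrac18(\Sigma+4n).$$

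So $\Sigma<2n$, which is the second condition. □

## 4. Solving the step equation

Call a matrix $M$ a *model* for $\omega$ if all entries of $M-R_\omega$ are at most $g^{-90}$ in absolute value. We show that a model allows us to solve (7) with $O(\log n)$ Newton systems. First we treat an abstract fixed-point problem.

**Lemma 4.1.** *Let $K\ge2^{15}$, let $U$ be orthogonal, and let all entries of $M-U$ be at most $K^{-9}$ in absolute value. Let $\psi$ act coordinatewise, with $\psi_i'=\gamma_i/\sqrt{1+\gamma_i^2}$ for $K$-Lipschitz functions $\gamma_i$. Suppose that*

$$\xi^*=U\psi(\xi^*),\qquad\|\gamma(\xi^*)\|\le K.$$

*Given $\rho\le K$ and $\xi^0$ with $\|\xi^0-\xi^*\|\le\rho$, one can find a point within $\rho/2$ of $\xi^*$. This takes two products with $U$, and $O(K^4)$ products with $M$ and evaluations of $\psi$.*

**Proof:** Put $\Lambda=4K^2$. On the ball of radius $3\rho$ around $\xi^*$ we have $\|\gamma\|\le\Lambda$. For $\xi,\xi'$ in this ball, averaging $\psi'$ over the segment between them gives a vector $\pi$ with

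$$\psi(\xi)-\psi(\xi')=\pi\,(\xi-\xi'),\qquad\|\pi\|\le\Lambda,\qquad\|\pi\|_\infty\le1-\frac1{4\Lambda^2}.\tag{15}$$

Let $\tau=4\Lambda K^{-9}\rho$. Let $\mathcal S$ denote soft thresholding [5], which replaces each coordinate $\xi_i$ by $\operatorname{sign}(\xi_i)\max\{|\xi_i|-\tau,0\}$. Compute $\hat\xi=U\psi(\xi^0)$, which lies within $\rho$ of $\xi^*$, and iterate

$$\xi^{l+1}=\hat\xi+\mathcal S\big(M(\psi(\xi^l)-\psi(\xi^0))\big).$$

Write $\epsilon_l=\|\psi(\xi^l)-\psi(\xi^*)\|$. We claim that $\xi^l$ lies in the ball and that $\epsilon_l\le\rho$. This is true for $l=0$, so assume it for some $l$.

The point $\bar\xi=U\psi(\xi^l)$ is at distance $\epsilon_l$ from $\xi^*$. By (15) and the Cauchy–Schwarz inequality, $\|\psi(\xi^l)-\psi(\xi^0)\|_1\le4\Lambda\rho$. So the argument of $\mathcal S$ differs from $\bar\xi-\hat\xi$ by at most $\tau$ in each coordinate. It follows that

$$|\xi^{l+1}-\hat\xi|\le|\bar\xi-\hat\xi|,\qquad\|\xi^{l+1}-\bar\xi\|_\infty\le2\tau.$$

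The first inequality places $\xi^{l+1}$ in the ball. The second, with (15), gives

$$\epsilon_{l+1}\le\Big(1-\frac1{4\Lambda^2}\Big)\epsilon_l+2\Lambda\tau\le\Big(1-\frac1{4\Lambda^2}\Big)\epsilon_l+\frac1{4\Lambda^2}\cdot\frac\rho4.$$

This proves the claim. It also shows that $\epsilon_l\le\rho/2$ for $l=\lceil8\Lambda^2\rceil$, and then $U\psi(\xi^l)$ is the required point. □

**Lemma 4.2.** *There is a procedure that, given a state with $k\le\frac n2e$, a value $\alpha$ and a matrix $M$, returns a vector $\zeta$. It uses $O(\log n)$ Newton systems, $g^{O(1)}$ products with $M$ and $ng^{O(1)}$ other operations. If $M$ is a model for $\omega$ and $\chi(\alpha,\zeta^*(\alpha))\le2g^3$, then $\|\zeta-\zeta^*(\alpha)\|\le n^{-11}$.*

**Proof:** We change variables in each coordinate by

$$\xi=\zeta\cosh\omega-\phi(\zeta)\sinh\omega,\qquad\psi(\xi)=\phi(\zeta)\cosh\omega-\zeta\sinh\omega.$$

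By (6),

$$\frac{d\xi}{d\zeta}=\frac{\cosh\Delta\omega}{\cosh\omega^+},\qquad\frac{d\psi}{d\zeta}=\frac{\sinh\Delta\omega}{\cosh\omega^+}.$$

In every state, the definition of $\omega$ implies

$$\cosh\omega\le\min\{\cosh\beta,\sqrt k\}.\tag{16}$$

Thus $d\xi/d\zeta\ge n^{-1/2}$, and $\psi$ is well defined. Its derivative has the form required in Lemma 4.1, with $\gamma=\sinh\Delta\omega$. By Lemma 2.1(ii), the image $\xi^*$ of $\zeta^*(\alpha)$ satisfies $\xi^*=R_\omega\psi(\xi^*)$. We verify the other hypotheses of Lemma 4.1 for $U=R_\omega$ and $K=g^{10}$.

*The Lipschitz condition.* Almost everywhere, (6) and (16) give

$$\Big|\frac{d\gamma}{d\xi}\Big|=|\phi''|\cosh^3\omega^+\le\Big(\frac1{\lambda(k^+)^2}+\frac1{a^+\cosh^3\beta^+}\Big)\cosh^3\omega^+\le\frac1\lambda+\frac43\le K.$$

*The slopes at the solution.* From now on all increments refer to the step $(\alpha,\zeta^*(\alpha))$. The bound on its size gives $\|\Delta\beta\|^2\le4g^3$ and $\|\Delta k\|_1\le2g^3$. It also shows that $\exp|\Delta\beta_i|$ and $k_i^+/k_i$ are $O(g^3)$. By (11), $\|\Delta\omega\|=O(g^3)$ and $\exp|\Delta\omega_i|=O(g^6)$. Since $\sinh\tau\le\tau\exp\tau$ for $\tau\ge0$, we get $\|\gamma(\xi^*)\|=O(g^9)\le K$.

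*The starting point.* We have $k^+<ne$. Between $p$ and $p^+$, the function $\hat k$ differs from $k$ only on an interval of length $\lambda\Delta k$. Hence

$$\phi=h\Delta f+\alpha p/k+\vartheta,\qquad|\vartheta|\le\lambda\Delta k/k.$$

Moreover $\Delta f\cosh\beta-\zeta^*\sinh\beta=a^+\cosh\Delta\beta-a=\Delta a+D/(2a)$. With the known vector $\psi^0=\alpha p\cosh(\omega)/k$ we obtain

$$\psi(\xi^*)-\psi^0=h\,\frac{\cosh\omega}{\cosh\beta}\Big(\Delta a+\frac D{2a}\Big)+\vartheta\cosh\omega.$$

By (16), this is bounded coordinatewise by $|\Delta a|+D+\Delta k$. So $\xi^0=R_\omega\psi^0$ lies within $K$ of $\xi^*$.

The procedure applies Lemma 4.1 with $\rho=K,K/2,\dots$ until the radius is below $n^{-12}$, and then converts $\xi$ back to $\zeta$. Its loop lengths are fixed in advance, so the cost bounds hold for every input. □

## 5. Effect of updating the scaling

We now maintain a model while $\omega$ changes. The key is an identity that squares the error of an approximate inverse, as the iteration of Schulz [17] does. Apart from the approximation, it needs only the change in the matrix and one occurrence of an *outdated* inverse.

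**Lemma 5.1.** *Let $H$ and $\check H$ be invertible, and let $E=\check H-H$. For any matrix $P$ put*

$$P'=(I+PE)\check H^{-1}(I+EP)-PEP,\qquad Y=HPH-H.$$

*Then $HP'H-H=Y(\check H^{-1}-H^{-1})Y$.*

**Proof:** Write $P=H^{-1}+Z$, so that $Y=HZH$. Then $I+PE=H^{-1}\check H+ZE$ and $I+EP=\check HH^{-1}+EZ$. On expanding $P'$, the terms linear in $Z$ cancel, and

$$P'=H^{-1}+Z(E\check H^{-1}E-E)Z.$$

It remains to note that $E\check H^{-1}E-E=H(\check H^{-1}-H^{-1})H$. □

We shall replace the outdated inverse by a Gaussian sketch. Consider an $N\times l$ matrix, $l\le N$, with independent $\mathcal N(0,1/N)$ entries. By [4, Theorem II.13], all its singular values lie within $\sqrt{l/N}+\tau$ of $1$, except with probability at most $2\exp(-N\tau^2/2)$. Taking $\tau=\sqrt{2r/N}$ gives the following form.

**Proposition 5.2** (cf. [4]). *Let $G$ be an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Let $\Pi$ be the orthogonal projector onto a fixed subspace of dimension at most $2r$, where $8r\le N$. Then $\|\Pi(GG^T-I)\Pi\|\le9\sqrt{r/N}$ with probability at least $1-2\exp(-r)$.*

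We keep a lazy copy $\bar\omega$ of $\omega$, initially zero. After each step we *reset* $\bar\omega_i:=\omega_i$, one index at a time, wherever $|\bar\omega_i-\omega_i|>g^{-90}/4$.

Write $\bar\omega=\omega'+\omega''$, where $\omega'$ is the coordinatewise truncation of $\bar\omega$ to the interval on which $|\tanh|\le1-g^{-3}$. When $\omega_i''$ first becomes nonzero, we compute and store $Re_i$. Let $Q=R_{\omega''}$, and let $\Theta,\Gamma$ belong to $\omega'$ as in Lemma 2.1. Then

$$R_{\bar\omega}=\Gamma(Q-\Theta)^{-1}\Gamma-\Theta.\tag{17}$$

We approach the inverse in (17) through a sequence of levels. Let $\eta_j=0.95^j$, and let $d$ be the first index with $\eta_d\le g^{-100}$. For $0\le j\le d$ put

$$H_j=Q-(1-\eta_j)\Theta,\qquad J_j=g^{1000(d+2-j)},\qquad N_j=g^{-100}J_j.$$

The matrices $H_j$ are symmetric, and

$$\|H_j\|\le2,\qquad\|H_j^{-1}\|\le\min\{1/\eta_j,\ g^3\}.\tag{18}$$

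Level $j$ holds an $n\times N_j$ Gaussian matrix $G_j$ as in Proposition 5.2. At level $0$ we draw $G_0$ once and compute $RG_0$.

A level $j\ge1$ is *refreshed* at the start and after every $J_j$ resets. A refresh records the current $\bar\omega$, and thereby the current $H_j$, which we call $\check H_j$. It then draws a new independent $G_j$ and computes $\check H_j^{-1}G_j$. By Lemma 2.1(i) and (iii), this takes $N_j$ Newton systems.

With $E_j=\check H_j-H_j$ we define

$$\begin{aligned}P_0&=RG_0G_0^T+(Q-R),\\P_j&=(I+P_{j-1}E_j)\,\check H_j^{-1}G_jG_j^T\,(I+E_jP_{j-1})-P_{j-1}E_jP_{j-1},\\M&=\Gamma P_d\Gamma-\Theta.\end{aligned}\tag{19}$$

These matrices are applied to vectors recursively and are never formed.

**Lemma 5.3.** *Let $\omega$ start at $0$ and change at most $3T$ times, subject to the bounds (ii) and (iii) of Lemma 3.3. Then the scheme uses at most $2T$ Newton systems. A product with $M$ takes $n^{3/2+o(1)}$ operations and no Newton system. If the sequence is independent of the Gaussian matrices, then with probability at least $1-1/n$ the matrix $M$ is a model for $\omega$ at every member of the sequence.*

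**Proof:** *Cost.* We have $d+2\le2000\log g$, so

$$\log J_0\le2\cdot10^6\log^2g\le0.02\log n.\tag{20}$$

In particular $J_0\le T$. There are at most $4g^{93}T$ resets. The sketches therefore take at most

$$(d+1)\,g^{-100}\,(J_0+4g^{93}T)\le T$$

systems, and the stored columns take at most $T$ more.

By Lemma 2.1(v), the matrices $Q-R$ and $E_j$ can be applied in $O(n^{3/2})$ operations. The same holds for the stored sketches. A product with $P_j$ needs two products with $P_{j-1}$. Since $2^d=g^{O(1)}$, the cost of a product with $M$ follows.

*Accuracy.* Condition on the sequence, and fix one of its members and two indices $i,l$. Define

$$\mathcal U_d=\operatorname{span}\{e_i,e_l\},\qquad\mathcal U_{j-1}=\mathcal U_j+\operatorname{range}E_j,$$

and let $\Pi_j$ be the orthogonal projector onto $\mathcal U_j$. These subspaces do not depend on the Gaussian matrices. Lemma 2.1(iv) gives $\operatorname{rank}E_j\le3J_j$, so

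$$\dim\mathcal U_j\le r_j:=4g^{-1000}J_j,\qquad9\sqrt{r_j/N_j}=18g^{-450}.$$

We construct matrices $\bar P_j$, depending only on $G_0,\dots,G_j$, such that with high probability

$$\Pi_j\bar P_j\Pi_j=\Pi_jP_j\Pi_j,\qquad\|Y_j\|\le\frac{\eta_j}{20},\quad\text{where }Y_j=H_j\bar P_jH_j-H_j.\tag{21}$$

Since $H_0=Q=Q^{-1}$, the choice $\bar P_0=Q+\Pi_0R(G_0G_0^T-I)\Pi_0$ works by Proposition 5.2, except with probability $2\exp(-r_0)$.

Assume (21) for $j-1$. Put $C=H_j-H_{j-1}$ and $V=H_{j-1}^{-1}$. Then $\|C\|\le\eta_{j-1}/20$, and

$$Y:=H_j\bar P_{j-1}H_j-H_j=C+CVC+(I+CV)Y_{j-1}(I+VC).$$

Hence $\|Y\|\le0.108\,\eta_{j-1}\le\eta_j/8$. Let $P'$ be the matrix of Lemma 5.1 for $H_j$, $\check H_j$ and $\bar P_{j-1}$. By that lemma and (18),

$$\|H_jP'H_j-H_j\|\le\frac2{\eta_j}\Big(\frac{\eta_j}8\Big)^2=\frac{\eta_j}{32}.$$

We have $E_j=\Pi_{j-1}E_j\Pi_{j-1}$ and $\mathcal U_j\subseteq\mathcal U_{j-1}$. So $\Pi_jP_j\Pi_j$ is unchanged when $P_{j-1}$ is replaced by $\bar P_{j-1}$ in (19). The first part of (21) therefore holds for $\bar P_j=P'+Z_j$, where

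$$Z_j=\Big[\Pi_j(I+\bar P_{j-1}E_j)\check H_j^{-1}\Big]\,(G_jG_j^T-I)\,\Big[(I+E_j\bar P_{j-1})\Pi_j\Big].$$

The two bracketed factors have rank at most $r_j$ and are independent of $G_j$. We have $\|E_j\|\le4$ and $\|\bar P_{j-1}\|\le1.05/\eta_{j-1}\le1/\eta_j$, so the product of their norms is at most $25\eta_j^{-3}$. Apply Proposition 5.2 to the sum of the row space of the first factor and the range of the second. Except with probability $2\exp(-r_j)$,

$$\|Z_j\|\le450\,\eta_j^{-3}g^{-450}\le\eta_j/250,$$

where we used $\eta_j\ge0.95g^{-100}$. Thus $\|Y_j\|\le\eta_j/32+4\eta_j/250\le\eta_j/20$, which completes the induction.

At the last level, (18) and (21) give

$$\|\bar P_d-(Q-\Theta)^{-1}\|\le\|H_d^{-1}Y_dH_d^{-1}\|+\|H_d^{-1}-(Q-\Theta)^{-1}\|\le2g^6\eta_d\le2g^{-94}.$$

The matrices $P_d$ and $\bar P_d$ have the same $(i,l)$ entry. By (17) and Lemma 2.1(iv), this entry of $M-R_\omega$ is at most $2g^{-94}+g^{-90}/2\le g^{-90}$ in absolute value.

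There are fewer than $n^4$ choices of the member, the indices and the level, and each $r_j$ exceeds $g$. So the total failure probability is at most $2n^4\exp(-g)\le1/n$. □

## 6. The new algorithm and its complexity

The algorithm imitates the reference run by means of *computed trials*. To carry out a computed trial of $\alpha$, call the procedure of Lemma 4.2 with the current $M$. Then use one more Newton system to test whether its output satisfies

$$\|R\zeta-\phi(\zeta)\|\le n^{-10}.\tag{22}$$

If it does not, reject the trial. If it does, round $\zeta$ with a fresh shift as in Section 2.4, and accept exactly when the rounded step has size at most $g^3$.

An *attempt* starts from the initial state and follows the rules of the reference run, using computed trials and maintaining $M$ as in Section 5. It is abandoned as soon as a step would violate one of the bounds (i)–(iii) of Lemma 3.3.

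For $n\le n_0$ we use a standard small-update method [15]. For larger $n$ the algorithm is as follows.

---

**Randomized Large-Update Algorithm for LO**

```
Input:
  a feasible triple (e, y⁰, e);
  an accuracy parameter ε, 0 < ε ≤ 1;
begin
  x := e;  y := y⁰;  s := e;  μ := 1;
  while 4nμ > ε do
  begin
    v := sqrt(xs/μ);
    make an attempt, with fresh random numbers;
    if it reaches t = T, with final vector z, then
    begin
      solve (1) with the scaling (x, s) and r = 2μvz;
      if x + Δx and s − Δs are positive and satisfy (2) for μ/2 then
        (x, y, s, μ) := (x + Δx, y − Δy, s − Δs, μ/2)
    end
  end
end
```

---

The last Newton system splits $2z$ into its components $z+Rz\in\mathcal L$ and $z-Rz\in\mathcal L^\perp$. So the pair being tested is the pair (3), and it satisfies the equality constraints.

**Lemma 6.1.** *An attempt uses $O(T\log^2n)$ Newton systems and $n^{2+o(1)}$ other operations. With probability at least $1-2/n$ it leads to the halving of $\mu$.*

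**Proof:** An attempt has at most $3T$ steps, each with $O(\log n)$ trials. The cost bounds follow from Lemmas 4.2 and 5.3.

For the probability bound, draw all shifts and Gaussian matrices in advance. Consider the reference run with these shifts, and feed its vectors $\omega$ to the scheme of Section 5. This sequence is independent of the Gaussian matrices. By Lemmas 3.3 and 5.3, with probability at least $1-1/n$ the scheme supplies a model in every state of the reference run.

In each trial of the reference run, $\zeta^*(\alpha)$ is independent of the shift used in that trial. So the probability that some coordinate lies within $n^{-9}$ of the grid is at most $2n\cdot n^{-9}/\sigma=2n^{-3}$. There are fewer than $n$ trials. Hence, with probability at least $1-2/n$, all models are valid and no coordinate is this close to its grid.

On this event we show by induction that the attempt coincides with the reference run. Suppose that they agree up to some trial. They then have the same state, the same $M$ and the same $\alpha$.

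If (22) holds, then $\|\zeta-\zeta^*(\alpha)\|\le n^{-9}$ by (8). Both vectors are rounded to the same grid point, and the two trials have the same outcome.

If (22) fails, the computed trial is rejected. The reference trial is then rejected as well. Otherwise Lemmas 3.1 and 4.2 would give $\|\zeta-\zeta^*(\alpha)\|\le n^{-11}$, which implies (22).

So the two runs coincide. By Lemma 3.3 the attempt is not abandoned, and by Corollary 3.4 the final test succeeds. □

We can now state the main result.

**Theorem 6.2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, let $A$ have full row rank, let a feasible triple with $x^0=s^0=e$ be given, and let $0<\varepsilon\le1$. In the exact arithmetic of Section 1.3, the algorithm stops with probability one and returns a strictly feasible $\varepsilon$-solution. The expected total number of Newton systems (1) is*

$$O\Big(\sqrt n\,\exp\big(-c_0\sqrt{\log n}\big)\,\log\frac n\varepsilon\Big).$$

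*The expected number of other operations is at most $n^{2+o(1)}\log\frac n\varepsilon$, and none of them involves $A$.*

**Proof:** For $n\le n_0$ the statement follows from the small-update bound, after adjusting the implied constant. Let $n>n_0$.

Condition (2) holds initially, and it is tested before every change of the iterate. So $x^Ts\le4n\mu\le\varepsilon$ on termination. Termination requires $\lceil\log_2(4n/\varepsilon)\rceil$ halvings of $\mu$. By Lemma 6.1, each halving takes at most two attempts in expectation.

Finally, $T\log^2n=O(\sqrt n\,\log^2n/g)$. With $c_0=\frac12\cdot10^{-4}$ this is $O\big(\sqrt n\exp(-c_0\sqrt{\log n})\big)$. □

In particular, for every fixed $\ell$ a large update takes $o(\sqrt n/\log^\ell n)$ Newton systems in expectation. The corresponding number is $O(\sqrt n\log n)$ in [13] and $O(\sqrt n)$ in [1, 14].

## 7. Concluding remarks

We have shown that the order $\sqrt n$ is not optimal for the number of Newton systems per large update, once random right-hand sides and auxiliary scalings are allowed. The proof combines two facts. The update can be organized so that the scaling has small total variation in the $1$-norm. Under such changes, the entries of the scaled reflection can be tracked with far less than one system per changed coordinate.

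We have not optimized the constants, and $n_0$ is far beyond any practical dimension. We claim no practical advantage, and no improvement on the total running time of [8]. For problems of much smaller rank, the bound of [10] remains better.

The gain is also smaller than any power of $n$. The recursion (19) has about $\log g$ levels, and consecutive sketch sizes differ by a power of $g$. As (20) shows, this restricts $\log^2g$ to the order of $\log n$. We leave open whether $O(n^{1/2-\delta}\log\frac n\varepsilon)$ Newton systems suffice for some $\delta>0$, and whether the present gain can be combined with a dependence on the rank.
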